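# On the Kinetic Energy Tails of Least-Energy Flow Matching Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal path of a flow matching (FM) model can be generated by many velocity fields, and exactly one of them has the least mean kinetic energy. We determine what this choice does to the upper tail of the energy. For Gaussian affine conditional paths, the empirical FM velocity grows at most linearly, and its energy satisfies an exponential tail bound. We show that the least-energy velocity obeys a dichotomy, in every dimension $d\ge2$, for every dataset, and for almost all covariance parameters. Either it also grows at most linearly, or it grows cubically in thin layers and its instantaneous energy satisfies $\log\mathbb P(K_t\ge u)\asymp-u^{1/3}$. An explicit sign condition on the precision matrices decides between the two cases. The second case already occurs with two data points and a standard Gaussian source. We compute the velocity profile in the layers and, in the plane, the exact logarithmic tail constant. Over all $C^1$ Gaussian affine paths, $1/3$ is the sharp exponent for both instantaneous and integrated energy.

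## 1 Introduction

A flow-based generative model turns noise into data by integrating an ordinary differential equation. In flow matching (FM) [14, 16], one first prescribes a path of probability densities and then fits a velocity field that generates it. The path does not determine the field: a remainder whose probability flux has zero divergence can be added without changing any marginal.

Lim [13] studies this freedom for empirical flow matching (EFM) along Gaussian affine paths and makes two observations. First, the flux-equivalence class has a canonical member, the gradient field of least mean kinetic energy. Second, with a Gaussian source, every member of linear growth satisfies exponential energy tail bounds. The EFM velocity is such a member, while a deliberately added fast rotation can make the tail much heavier.

These observations leave a natural question between them: *does the least-energy sampler itself satisfy the exponential tail bound?* One might expect so, since it is obtained by removing the whole flux-null part of the velocity.

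The answer is no in general. Far from the data, each Gaussian component dominates on its own cone, and neighboring cones are separated at radius $R$ by a layer of width $1/R$. The EFM field interpolates between two velocities of size $R$ across this layer. A gradient field must instead interpolate between two potentials of size $R^2$. If they disagree, its speed is of order $R^3$. Most of the work lies in deciding when they disagree.

We establish the following results.

- The least-energy velocity grows at most cubically. Its instantaneous and integrated energies have tails at most $Ce^{-cu^{1/3}}$, uniformly in the number of data points (Proposition 3.2).
- We classify interfaces between cones as *crossings* or *watersheds*. If all are crossings, growth is at most linear (Theorem 4.1). At a watershed we compute the cubic term explicitly (Theorem 4.2).
- For almost all parameters, either all interfaces are crossings or some watershed has a nonzero cubic term. This gives a dichotomy for the tail of the instantaneous energy (Theorem 4.3), with an exact constant in the plane (Corollary 4.5).
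- The exponent $1/3$ cannot be improved for the integrated energy either (Proposition 4.6).

We write $\langle z\rangle=(1+\|z\|^2)^{1/2}$. The positive constants $c,C$ may change from line to line. Related work and all proofs are in the appendix.

## 2 A Variational Prelude: Flux Equivalence and Least Energy

Let $p_t$ be a path of smooth positive densities on $\mathbb R^d$, and let $v_t\in L^2(p_t;\mathbb R^d)$ satisfy $\partial_tp_t+\nabla\cdot(p_tv_t)=0$. A field $r\in L^2(p_t;\mathbb R^d)$ is *flux-null* if $\nabla\cdot(p_tr)=0$. The flux-null fields form the orthogonal complement of
$$\mathcal G_{p_t}=\overline{\{\nabla\varphi:\varphi\in C_c^\infty(\mathbb R^d)\}}^{L^2(p_t)}.$$
Hence, among the fields generating the path, $\int\|v_t\|^2p_t$ is minimized by the unique one in $\mathcal G_{p_t}$ [1, Section 8.4; 13, Section 5.2]. We call it the *least-energy velocity* and denote it by $v_t^\circ$. Writing $v_t^\circ=\nabla\phi_t$ turns the continuity equation into the Poisson equation
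$$L\phi_t=-f,\qquad L=\Delta+b\cdot\nabla,\qquad b=\nabla\log p_t,\qquad f=\partial_t\log p_t. \tag{1}$$

The *least-energy sampler* solves $\dot X_t=v_t^\circ(X_t)$ with $X_0\sim p_0$. Its instantaneous and integrated energies are
$$K_t=\|v_t^\circ(X_t)\|^2,\qquad E_T=\int_0^TK_t\,dt.$$

## 3 Gaussian Affine Paths and Their Least-Energy Samplers

From now on $d\ge2$, and the path is an empirical mixture as in [13, Section 5.4]:
$$\hat p_t=\frac1N\sum_{i=1}^Np_i,\qquad p_i=\mathcal N(m_i(t),\Sigma_i(t)),\qquad w_i=\frac{p_i}{\sum_jp_j}.$$
We assume that $m_i$ and $\Sigma_i\succ0$ are $C^1$ on $[0,T]$. Put $P_i=\Sigma_i^{-1}$, and choose $\lambda,\Lambda>0$ such that
$$\lambda I_d\preceq P_i\preceq\Lambda I_d,\qquad \|m_i\|,\ \|\dot m_i\|,\ \|\dot P_i\|_{\rm op}\le\Lambda .$$
The EFM velocity is $\hat v_t=\sum_iw_iv_i$, where $v_i$ is an affine field with bounded coefficients that generates $p_i$. It grows at most linearly, so both of its energies satisfy exponential tail bounds [13].

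**Example 3.1 (Anisotropic Rectified Flow).** Given data $x^{(i)}$ and bandwidth matrices $H_i\succ0$, consider the conditional flows
$$Z_t=tx^{(i)}+\big((1-t)I_d+tH_i\big)X_0,\qquad X_0\sim\mathcal N(0,I_d).$$
This is the path used in carré du champ flow matching [4]. Its terminal law is a kernel density estimator with local bandwidths. For $0<t\le1$,
$$P_i=\big((1-t)I_d+tH_i\big)^{-2},\qquad \dot P_i=-\tfrac2t\big(P_i-P_i^{3/2}\big). \tag{2}$$
If every $H_i$ equals $\sigma_{\min}I_d$, then $\hat v_t$ is already a gradient (see [17]), so $v_t^\circ=\hat v_t$. For general $H_i$ the two fields differ.

We first show that the least-energy sampler is well defined and bound its energy.

**Proposition 3.2 (Universal cubic bound).** *For each $t$, equation (1) has a unique smooth solution of polynomial growth with $\phi_t(0)=0$, and $v^\circ_t=\nabla\phi_t$. With $C=C(d,\lambda,\Lambda)$,*
$$|\phi_t(z)|\le C\langle z\rangle^2,\qquad\|v_t^\circ(z)\|\le C\langle z\rangle^3. \tag{3}$$
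*The field $v^\circ$ is continuous in $(t,z)$. Its ODE has a unique solution on $[0,T]$ for almost every initial point, and $X_t\sim\hat p_t$. With constants depending only on $d,\lambda,\Lambda,T$,*
$$\mathbb P(K_t\ge u)+\mathbb P(E_T\ge u)\le Ce^{-cu^{1/3}}\qquad(u\ge0).$$

## 4 A Dichotomy for the Energy Tails

In Sections 4.1–4.3, the time $t$ is fixed.

### 4.1 Background: Crossings and Watersheds

For $z\ne0$, set
$$Q_i(z)=z^\top P_iz,\qquad Q=\min_iQ_i,\qquad \mathcal I(z)=\{i:Q_i(z)=Q(z)\}.$$
The indices in $\mathcal I(z)$ are *active* at $z$. *Cell $i$* is the open cone $\{z:\mathcal I(z)=\{i\}\}$, along whose rays $w_i\to1$. Define
$$\alpha_{ij}(z)=(P_i-P_j)z\cdot P_iz .$$
Along the flow $\dot y=-P_iy$, the gap $Q_j-Q_i$ has derivative $2\alpha_{ij}$. Also,
$$\alpha_{ij}+\alpha_{ji}=\|(P_i-P_j)z\|^2,\qquad \alpha_{ij}-\alpha_{ji}=\|P_iz\|^2-\|P_jz\|^2. \tag{4}$$

A *tie* is a point $z\neq0$ together with two distinct indices $i,j\in\mathcal I(z)$. We distinguish two kinds.

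- A tie is a **crossing** if $\alpha_{ij}\alpha_{ji}<0$. The two flows then cross the interface in the same direction.
- A tie is a **watershed** if $\mathcal I(z)=\{i,j\}$ and $\alpha_{ij},\alpha_{ji}>0$. Each flow then leaves the interface into its own cell.

These notions are invariant under scaling of $z$ and depend only on the precision matrices.

A *descent path* is a continuous curve $y:[0,\infty)\to\mathbb R^d\setminus\{0\}$ with finitely many *switching times* in each bounded interval, subject to two rules. At a switching time, it passes from a cell $k$ to a cell $l$ through a point where $\mathcal I=\{k,l\}$ and $\alpha_{kl}<0<\alpha_{lk}$. At every other time $s>0$, it lies in a cell $k(s)$ and satisfies $\dot y_s=-P_{k(s)}y_s$. Its *value* is
$$\Phi(y)=-\frac12\int_0^\infty y_s^\top\dot P_{k(s)}\,y_s\,ds .$$
The integral converges because $\|y_s\|\le e^{-\lambda s}\|y_0\|$.

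A unit watershed $\theta$ with active indices $i,j$ is *regular* if there are descent paths from $\theta$ beginning in cell $i$ and in cell $j$. These paths are then unique. We write $\Phi^i,\Phi^j$ for their values and call
$$J(\theta)=\Phi^i-\Phi^j$$
the *jump* at $\theta$.

### 4.2 Growth of the Least-Energy Velocity

The first result allows any number of components to meet at a tie.

**Theorem 4.1 (Crossings give linear growth).** *If every tie is a crossing, then $\|v_t^\circ(z)\|\le C\langle z\rangle$. Consequently, $\mathbb P(K_t\ge u)\le Ce^{-cu}$.*

At a watershed, the leading term is a weighted geometric mean of the two posterior weights.

**Theorem 4.2 (Velocity profile at a watershed).** *Let $\theta$ be a regular watershed with active indices $i,j$. Put $n=(P_j-P_i)\theta$ and $\beta=\alpha_{ji}(\theta)/\|n\|^2\in(0,1)$. As $\|z\|\to\infty$ with $z/\|z\|\to\theta$,*
$$\frac{v_t^\circ(z)}{\|z\|^3}=\frac{\sin\pi\beta}{\pi}\,J(\theta)\,w_i(z)^\beta\,w_j(z)^{1-\beta}\,n+o(1). \tag{5}$$
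*Set $\Gamma(\theta)=\frac{\sin\pi\beta}{\pi}\beta^\beta(1-\beta)^{1-\beta}\,|J(\theta)|\,\|n\|$. If $J(\theta)\ne0$, then*
$$\liminf_{u\to\infty}u^{-1/3}\log\mathbb P(K_t\ge u)\ge-\frac{Q(\theta)}{2\,\Gamma(\theta)^{2/3}}. \tag{6}$$

### 4.3 Tails of the Instantaneous Energy

A descent path may visit many cells, so the two values at a watershed could agree through cancellation. Our main result shows that the two theorems above nevertheless cover almost every case.

**Theorem 4.3 (Dichotomy).** *Fix $d\ge2$ and $N\ge2$. For Lebesgue-almost every $(P_i,\dot P_i)_{i\le N}$, and for all $(m_i,\dot m_i)_{i\le N}$, exactly one of the following holds.*

*(a) Every tie is a crossing, $\|v_t^\circ(z)\|\le C\langle z\rangle$, and $\mathbb P(K_t\ge u)\le Ce^{-cu}$.*

*(b) There is a watershed, $0<\limsup_{\|z\|\to\infty}\|v_t^\circ(z)\|/\|z\|^3<\infty$, and for all large $u$,*
$$e^{-Cu^{1/3}}\le\mathbb P(K_t\ge u)\le e^{-cu^{1/3}}.$$

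*In Example 3.1, the same dichotomy holds at each fixed $t\in(0,1]$, for almost every $(H_i)_{i\le N}$ and every dataset.*

Both cases occur on open sets of parameters, up to null sets. If $\Sigma_1\succ\Sigma_k$ for all $k\ne1$, there are no ties and (a) holds. The next criterion leads to (b).

**Proposition 4.4 (A minimax criterion).** *If*
$$\max_{\|\theta\|=1}\min_iQ_i(\theta)<\min_i\max_{\|\theta\|=1}Q_i(\theta),$$
*then some tie is not a crossing.*

This open condition holds whenever the $\Sigma_i$ are rotated copies of one matrix with no common narrowest direction.

In the plane, the bound (6) is attained.

**Corollary 4.5 (Exact planar rate).** *Let $d=2$. Suppose that every tie has exactly two active indices and satisfies $\alpha_{ij}\alpha_{ji}\ne0$, as is the case for almost every $(P_i)_{i\le N}$. Then there are finitely many unit watersheds, all of them regular, and*
$$\lim_{u\to\infty}u^{-1/3}\log\mathbb P(K_t\ge u)=-\min_{\theta:\,J(\theta)\ne0}\frac{Q(\theta)}{2\,\Gamma(\theta)^{2/3}}.$$
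*The minimum is over unit watersheds, with $\min\emptyset=+\infty$.*

**Remark 4.1.** The null set in Theorem 4.3 cannot be removed. Suppose $\dot P_k=aP_k+a'P_k^2$ with $a,a'$ independent of $k$. Then $\Phi(y)=-(a\|y_0\|^2+a'Q(y_0))/4$, so every jump vanishes. This covers independent interpolation between $\mathcal N(0,I_d)$ and a Gaussian mixture, where the FM velocity is a gradient of linear growth.

**Remark 4.2.** In case (b), let $Z\sim\hat p_t$. For every step size $\delta>0$, the norm of the Euler update $Z+\delta v_t^\circ(Z)$ has no finite exponential moment. Indeed, $\|v_t^\circ(Z)\|$ has none, while $Z$ is sub-Gaussian. The update $Z+\delta\hat v_t(Z)$ remains sub-Gaussian.

### 4.4 Tails of the Integrated Energy

The exponent in Proposition 3.2 is also sharp for $E_T$.

**Proposition 4.6 (Sharpness for integrated energy).** *Suppose case (b) holds at some $t_*\in(0,T)$. There is a $C^1$ map $\tau:[0,T]\to[0,T]$ fixing both endpoints such that the least-energy sampler of the path $\hat p_{\tau(t)}$ satisfies, for all large $u$,*
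$$\mathbb P(E_T\ge u)\ge\exp\big(-Cu^{1/3}(\log u)^{4/3}\big).$$

The schedule $\tau$ oscillates, but its derivative is bounded. The EFM sampler of the same path therefore still satisfies the exponential bounds of [13].

## 5 A Worked Example

Take Example 3.1 with any two data points in $\mathbb R^2$ and
$$H_1=\operatorname{diag}(\ell_1,\sigma),\qquad H_2=\operatorname{diag}(\sigma,\ell_2),\qquad \ell_1,\ell_2>\sigma>0,\quad \ell_1\ne\ell_2 .$$
Fix $t\in(0,1]$. Put $g=(1-t+t\sigma)^{-1}$, $g_k=(1-t+t\ell_k)^{-1}$ and $\delta_k=g^2-g_k^2>0$.

Then $Q_k(z)=g^2\|z\|^2-\delta_kz_k^2$, so the unit ties are the four solutions of $\delta_1\theta_1^2=\delta_2\theta_2^2$. At each of them $\alpha_{12}=\delta_1^2\theta_1^2$ and $\alpha_{21}=\delta_2^2\theta_2^2$, so all four are watersheds.

Along $e^{-sP_k}\theta$, the $k$th coordinate decays more slowly than the other. This path therefore never leaves cell $k$, and (2) gives
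$$\Phi^k=\frac1t\int_0^\infty\theta^\top\big(P_k-P_k^{3/2}\big)e^{-2sP_k}\theta\,ds=\frac{1-\theta^\top P_k^{1/2}\theta}{2t}. \tag{7}$$
It follows that
$$J=\frac{\delta_1\delta_2}{2t(\delta_1+\delta_2)}\Big(\frac1{g+g_1}-\frac1{g+g_2}\Big)\ne0,\qquad \|n\|^2=\delta_1\delta_2,\qquad\beta=\frac{\delta_2}{\delta_1+\delta_2}.$$
Thus case (b) holds at every $t\in(0,1]$. Padding both matrices with diagonal entries $\sigma$ gives the same conclusion in every dimension.

For $(\ell_1,\ell_2,\sigma)=(\frac13,\frac14,\frac15)$ and $t=1$, we get $Q=\frac{481}{25}$, $J=\frac1{25}$, $\|n\|=12$ and $\beta=\frac9{25}$. The limit in Corollary 4.5 is then approximately $-55.6$.

## 6 Conclusion

Minimizing the mean kinetic energy within a flux-equivalence class can destroy every exponential moment of that energy. For Gaussian affine paths, and outside a null set of parameters, this happens to the instantaneous energy exactly when the precision matrices have a watershed. The tail exponent then drops to $1/3$, the smallest value possible. For least-energy samplers, the source distribution alone therefore does not determine the type of the energy tail. The relative shapes of the conditional covariances matter as well.

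**Limitations.** The results concern exact velocity fields and are asymptotic. The layers can carry extremely little probability, and we make no claim about their visibility in trained models. The dichotomy is for instantaneous energy at a fixed time. For integrated energy we determine the worst-case exponent over $C^1$ paths, but not the tail for a given smooth schedule such as Example 3.1.

# Appendix

Appendix A places the results in the literature, and Appendix B contains the proofs.

## A Related Work

**Least-energy velocities.** The setting, the flux-equivalence terminology and the exponential bounds under linear growth come from Lim [13]. The least-energy field is the classical Wasserstein tangent vector [1]. It is the target of action matching [18] and of gradient-constrained rectification [15, 11].

Closest in spirit is the work of Berman, Blickhan and Peherstorfer [5]. They revisit an example of Gigli, with Gaussian components rotating on a circle, where the gradient representative becomes increasingly irregular as the number of components grows. Our results concern growth rates and tail laws for a fixed mixture, with as few as two components. Liu, Olszewski and Xu [17] characterize the sources for which independent interpolation always gives a gradient field.

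**Poisson equations.** The probabilistic solution of (1) and polynomial bounds on its gradient are classical [19], and Proposition 3.2 follows that method. The same equation defines the gain of the feedback particle filter [12]. The derivative bounds of [8] cover Gaussian mixtures with a common covariance. They require a Lipschitz score, which fails at both crossings and watersheds. Theorem 4.1 uses the standard maximum principle for the gradient, with a barrier designed for this situation. We are not aware of earlier versions of the profile (5) or of the dichotomy.

**Small-noise selection.** Vanishing noise can select randomly among the solutions leaving a singular point of an ODE [3]. Zero-noise limits for discontinuous drifts solve a differential inclusion [6]. Both ideas underlie Lemma B.1, which we prove directly.

## B Proof of Theoretical Results

Write $r=\|z\|$, $a_k=P_k(z-m_k)$ and $f_k=\partial_t\log p_k$. Each $f_k$ is a quadratic polynomial with quadratic part $-\frac12z^\top\dot P_kz$, and
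$$b=-\sum_kw_ka_k,\qquad f=\sum_kw_kf_k,\qquad\nabla w_k=\sum_lw_kw_l(a_l-a_k). \tag{8}$$
For fixed $t$, let $Y$ solve $dY_s=b(Y_s)\,ds+\sqrt2\,dB_s$. This diffusion has generator $L$, does not explode, and is reversible for $\hat p_t$.

### B.1 Proof of Proposition 3.2

*Existence.* With constants depending only on $d,\lambda,\Lambda$, we have
$$\|b\|\le C\langle z\rangle,\qquad b\cdot z\le-\lambda r^2+Cr,\qquad |f|\le C\langle z\rangle^2,\qquad\int f\hat p_t=0.$$
Thus $V=\langle z\rangle^2$ satisfies $LV\le-\lambda V+C$.

On any ball, the time-one transition density of $Y$ has a positive lower bound depending only on the radius and on $d,\lambda,\Lambda$. Indeed, it dominates the density of the diffusion killed on leaving the doubled ball. The interior lower bound of [2] for that density depends only on the dimension, the radius and the supremum of the drift.

Harris' theorem [10] states that such a drift inequality, together with minorization on sublevel sets of $V$, gives geometric convergence in the $V$-weighted supremum norm. Its constants depend only on these data. Hence
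$$|\mathbb E_zf(Y_s)|\le Ce^{-cs}V(z).$$
The function $\int_0^\infty\mathbb E_zf(Y_s)\,ds$ solves (1) in distributions and is smooth by elliptic regularity. Subtracting its value at $0$ gives $\phi=\phi_t$ with $|\phi|\le CV$.

*Gradient bound.* For $R\ge1$, the function $U(\xi)=R^{-2}\phi(z+\xi/R)$ satisfies
$$\Delta U+R^{-1}b(z+\xi/R)\cdot\nabla U=-R^{-4}f(z+\xi/R). \tag{9}$$
Take $R=\langle z\rangle$. On the unit ball, $U$, the drift and the right side are all bounded by $C$. The interior $W^{2,2d}$ estimate [7, Theorem 9.11] then bounds $U$ in $C^{1,1/2}$ on the half ball. Since $\nabla U(0)=R^{-3}\nabla\phi(z)$, this proves (3).

*Uniqueness and identification.* By the same estimate, the difference $\psi$ of two solutions of polynomial growth has a gradient of polynomial growth. Integration by parts gives $\int\|\nabla\psi\|^2\hat p_t=0$, which proves uniqueness. Multiplying $\phi$ by cutoffs shows that $\nabla\phi\in\mathcal G_{\hat p_t}$, so $\nabla\phi=v_t^\circ$.

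*The flow.* Schauder estimates bound $\phi_t$ locally in $C^{2,1/2}$, uniformly in $t$. Compactness and uniqueness then make $t\mapsto\phi_t$ continuous in $C^2_{\rm loc}$.

We apply [1, Proposition 8.1.8]. It states that a narrowly continuous solution of the continuity equation is the pushforward of its initial law by the ODE flow, which exists globally for almost every initial point. It suffices that the velocity be locally bounded and locally Lipschitz uniformly in time, and integrable against $\hat p_t\,dz\,dt$. These conditions hold here.

*Tails.* Gaussian moment bounds and (3) give $\|K_t\|_{L^q}\le Cq^3$ for $q\ge1$. Minkowski's inequality gives $\|E_T\|_{L^q}\le CTq^3$. Markov's inequality with $q=cu^{1/3}$ finishes the proof. ∎

### B.2 Proof of Theorem 4.1

*A differential inequality for the speed.* Put $v=\nabla\phi$ and
$$\Omega=\sum_{k<l}w_kw_l,\qquad\kappa=\sum_{k<l}w_kw_l\|a_k-a_l\|^2 .$$
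By (8),
$$\nabla b=-\sum_kw_kP_k+\sum_{k<l}w_kw_l(a_k-a_l)(a_k-a_l)^\top\preceq\kappa I_d .$$
Differentiating (1) gives $Lv=-(\nabla b)v-\nabla f$. Wherever $v\ne0$, we have $L\|v\|\ge v\cdot Lv/\|v\|$. At such points with $r\ge1$, therefore,
$$(L+\kappa)\|v\|\ge-\|\nabla f\|\ge-C_1(r+r^3\Omega). \tag{10}$$

*The barrier.* Let $\theta=z/r$ and $\chi(x)=2\Lambda x-x^2$. For $m\in\{1,4\}$ and a constant $M>0$ chosen below, define
$$e_k=\exp\big(M\,\theta^\top\chi(P_k)\theta\big),\qquad\mu_k=r^me_k,\qquad W_m=\sum_kw_k\mu_k .$$
Then $W_m\asymp r^m$. By (8),
$$\nabla W_m+bW_m=\sum_kw_k(\nabla\mu_k-\mu_ka_k).$$
Take the divergence and use $\nabla\cdot b=\kappa-\sum_lw_l\operatorname{tr}P_l$ to obtain
$$\begin{aligned}(L+\kappa)W_m={}&\sum_kw_k(\Delta\mu_k-a_k\cdot\nabla\mu_k)\\&+\sum_{k\ne l}w_kw_l\big[(a_k-a_l)\cdot(\mu_ka_k-\nabla\mu_k)+\mu_k\operatorname{tr}(P_l-P_k)\big].\end{aligned} \tag{11}$$

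For the first sum, note that
$$P_kz\cdot\nabla\log e_k=2M\big[\theta^\top P_k\chi(P_k)\theta-(\theta^\top P_k\theta)(\theta^\top\chi(P_k)\theta)\big]\ge0 .$$
The bracket is the covariance of $x$ and $\chi(x)$ under the spectral measure of $P_k$ at $\theta$. It is nonnegative because $\chi$ increases on $[0,\Lambda]$. Since $P_kz\cdot\nabla r^m\ge\lambda r^m$, the first sum is at most $-\lambda W_m+O(r^{m-1})$.

The second sum in (11) equals
$$r^{m+2}\sum_{k<l}w_kw_l\big[\alpha_{kl}(\theta)e_k+\alpha_{lk}(\theta)e_l+O(1/r)\big].$$
Let $\mathcal T_{kl}$ be the compact set of unit vectors at which $k$ and $l$ are both active. On this set, $\alpha_{kl}$ and $\alpha_{lk}$ have opposite signs, and their absolute values are at least some $\delta>0$. Since $Q_k=Q_l$ there, (4) gives
$$e_k/e_l=\exp\big(M(\alpha_{lk}-\alpha_{kl})\big).$$
The negative coefficient thus carries a weight at least $e^{2M\delta}$ times that of the positive one. Fix $M$ so large that $\alpha_{kl}e_k+\alpha_{lk}e_l<0$ on every $\mathcal T_{kl}$.

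By compactness, this expression is at most $-c$ on an open neighborhood of $\mathcal T_{kl}$ in the sphere. Outside that neighborhood, $\max(Q_k,Q_l)-Q\ge c$ on the sphere, so $w_kw_l\le e^{-cr^2}$ for large $r$. We conclude that, for some $R_0\ge1$,
$$(L+\kappa)W_m\le-c\,(r^m+r^{m+2}\Omega)\qquad(r\ge R_0). \tag{12}$$

*Comparison.* Choose $A$ so large that $AW_1\ge\|v\|$ on $\{r=R_0\}$ and $Ac>C_1$. Let $W=AW_1+\varepsilon W_4$ with $\varepsilon>0$. By (3), $\|v\|/W\to0$ at infinity.

Suppose the supremum $\rho$ of this ratio over $\{r\ge R_0\}$ exceeds $1$. Then $\|v\|-\rho W$ has an interior maximum equal to zero, at which $(L+\kappa)(\|v\|-\rho W)\le0$. But (10) and (12) make this quantity positive. Hence $\|v\|\le W$, and letting $\varepsilon\to0$ proves linear growth. The tail bound follows because $X_t\sim\hat p_t$ is sub-Gaussian. ∎

### B.3 Proof of Theorem 4.2

Let $h=\log(p_i/p_j)$, a quadratic polynomial with quadratic part $\frac12(Q_j-Q_i)$. We first identify $\phi$ on the two sides of the layer.

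**Lemma B.1.** *There are $A,\varepsilon,C>0$ with the following property. If $R_\nu\to\infty$, $z_\nu/R_\nu\to\theta$ and $h(z_\nu)\ge\eta>A$, then*
$$\limsup_\nu|R_\nu^{-2}\phi(z_\nu)-\Phi^i|\le Ce^{-\varepsilon\eta}.$$
*If instead $h(z_\nu)\le-\eta<-A$, the same bound holds with $\Phi^j$.*

*Proof.* By symmetry it suffices to prove the first claim. Let $Y^\nu$ start at $z_\nu$, with one Brownian motion $B$ driving all these diffusions. Fix $S>0$ and set
$$y^\nu=Y^\nu/R_\nu,\qquad F_\nu=R_\nu^{-2}\int_0^Sf(Y_s^\nu)\,ds .$$
Grönwall's inequality gives
$$\sup_{[0,S]}\|y^\nu\|\le C_S\Big(1+\sup_{[0,S]}\|B\|\Big). \tag{13}$$
By Itô's formula and (3),
$$R_\nu^{-2}\phi(z_\nu)=\mathbb E\big[F_\nu+R_\nu^{-2}\phi(Y_S^\nu)\big]. \tag{14}$$

*Step 1: pathwise limits.* Fix a Brownian path. The $y^\nu$ are bounded and equicontinuous on $[0,S]$. Every subsequence therefore has a further subsequence along which $y^\nu\to y$ uniformly and $w_k(Y^\nu)\to\bar w_k$ weakly-$*$ in $L^\infty(0,S)$.

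For almost every $s$, $\bar w(s)$ is a probability vector supported on $\mathcal I(y_s)$. Moreover,
$$y_0=\theta,\qquad\dot y=-\sum_k\bar w_kP_ky,\qquad F_\nu\to-\frac12\int_0^S\sum_k\bar w_k\,y^\top\dot P_ky\,ds .$$
In particular $\|y_s\|\le e^{-\lambda s}$. So $\Phi^i$ and every limit point of $F_\nu$ are bounded in absolute value by $C_0=\Lambda/(4\lambda)$. By (3), also $\limsup_\nu R_\nu^{-2}|\phi(Y_S^\nu)|\le Ce^{-2\lambda S}$.

Suppose $y_s$ lies in cell $i$ for all small $s>0$. We claim that $y$ then agrees on $[0,S]$ with the descent path beginning in cell $i$. Inside a cell, both curves solve the same linear ODE. Near a switching point from $k$ to $l$,
$$\frac d{ds}(Q_k-Q_l)(y_s)=2(\bar w_l\alpha_{lk}-\bar w_k\alpha_{kl})\ge c>0,$$
so $y$ enters cell $l$ immediately. Induction over the switching times proves the claim. In this case the limit of $F_\nu$ is within $C_0e^{-2\lambda S}$ of $\Phi^i$.

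*Step 2: escape into cell $i$.* Let $D_\nu=\{z:\|z/R_\nu-\theta\|<\delta\}$. For small $\delta$ and large $\nu$, all weights other than $w_i,w_j$ are at most $e^{-cR_\nu^2}$ on $D_\nu$. On this set,
$$\|\nabla h\|\le CR_\nu,\qquad Lh=w_i\alpha_{ij}(z)-w_j\alpha_{ji}(z)+O(R_\nu).$$
Recall that $\alpha_{ij}(\theta)>0$ and $w_j\le e^{-h}$. We can therefore fix $\delta,A,c_0>0$ such that $Lh\ge2c_0R_\nu^2$ on $D_\nu\cap\{h\ge A\}$ for large $\nu$. For small $\varepsilon>0$, it follows that $Le^{-\varepsilon h}\le-\varepsilon c_0R_\nu^2e^{-\varepsilon h}$ there. Thus
$$\exp\big(-\varepsilon[h(Y_s^\nu)-c_0R_\nu^2s]\big),$$
stopped on leaving $D_\nu\cap\{h>A\}$, is a positive supermartingale.

Let $\mathcal A_\nu$ be the event that it always stays below $e^{-\varepsilon A}$. The maximal inequality gives $\mathbb P(\mathcal A_\nu^c)\le e^{-\varepsilon(\eta-A)}$. On $\mathcal A_\nu$, we have $h(Y_s^\nu)>A+c_0R_\nu^2s$ until $Y^\nu$ leaves $D_\nu$. Any limit $y$ taken along indices for which $\mathcal A_\nu$ occurs therefore satisfies $\frac12(Q_j-Q_i)(y_s)\ge c_0s$ for small $s$. So it begins in cell $i$.

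*Step 3: conclusion.* Steps 1 and 2 show that, almost surely,
$$\limsup_\nu\Big(|F_\nu-\Phi^i|+R_\nu^{-2}|\phi(Y_S^\nu)|-2C_0\mathbf 1_{\mathcal A_\nu^c}\Big)\le Ce^{-2\lambda S},$$
with $C$ independent of $S$. By (13), the reverse Fatou lemma applies. Together with (14), it gives
$$\limsup_\nu|R_\nu^{-2}\phi(z_\nu)-\Phi^i|\le2C_0e^{-\varepsilon(\eta-A)}+Ce^{-2\lambda S}.$$
Now let $S\to\infty$. ∎

*Proof of (5).* Let $R_\nu=\|z_\nu\|\to\infty$ and $z_\nu/R_\nu\to\theta$. It suffices to verify (5) along a subsequence of every such sequence. Put $U_\nu(\xi)=R_\nu^{-2}\phi(z_\nu+\xi/R_\nu)$.

By (3) and the interior estimate for (9), we may assume that $U_\nu\to U$ in $C^1_{\rm loc}(\mathbb R^d)$, with $U$ bounded. We may also assume that $h(z_\nu)\to\eta\in[-\infty,\infty]$. Locally uniformly in $\xi$,
$$h(z_\nu+\xi/R_\nu)-h(z_\nu)\to n\cdot\xi .$$

If $\eta=\pm\infty$, Lemma B.1 shows that $U$ is constant. Then both sides of (5) tend to zero.

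Suppose $\eta$ is finite. Write $x=\eta+n\cdot\xi$ and $w(x)=e^x/(1+e^x)$. Passing to the limit in (9) gives
$$\Delta U+\bar b\cdot\nabla U=0,\qquad\bar b=-w(x)P_i\theta-(1-w(x))P_j\theta .$$
In particular $U$ is smooth. By (4), $\bar b\cdot n=\|n\|^2(w(x)-\beta)$. Define
$$G(x)=\frac{\sin\pi\beta}\pi\int_{-\infty}^x\frac{e^{\beta s}}{1+e^s}\,ds .$$
Then $G''+(w-\beta)G'=0$ and $G(-\infty)=0$. Euler's beta integral gives $G(+\infty)=1$.

The function $D=U-\Phi^j-J\,G(x)$ is thus a bounded solution of $\Delta D+\bar b\cdot\nabla D=0$. By Lemma B.1, $\sup_{|x|=M}|D|\to0$ as $M\to\infty$. The diffusion with generator $\Delta+\bar b\cdot\nabla$ has bounded drift, so it leaves each slab $\{|x|<M\}$ almost surely. Optional stopping and $M\to\infty$ give $D=0$. Hence
$$R_\nu^{-3}v_t^\circ(z_\nu)=\nabla U_\nu(0)\to J\,G'(\eta)\,n .$$
This is (5), since $w_i(z_\nu)^\beta w_j(z_\nu)^{1-\beta}\to e^{\beta\eta}/(1+e^\eta)$.

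*Proof of (6).* We have $h(R\theta+sn)=Rs\|n\|^2+O(R+s^2)$. By the intermediate value theorem, there are points $z_R=R\theta+O(1)$ with $w(h(z_R))=\beta$.

On the ball of radius $R^{-2}$ about $z_R$, formula (5) gives $\|v_t^\circ\|=(\Gamma(\theta)+o(1))R^3$ uniformly. This ball has $\hat p_t$-probability $\exp(-Q(\theta)R^2/2+O(R))$. Take $R=(1+\delta)(u/\Gamma(\theta)^2)^{1/6}$, let $u\to\infty$, and then let $\delta\downarrow0$. ∎

### B.4 Proof of Theorem 4.3

For $I\subseteq\{1,\dots,N\}$ and $i\in I$, let $F_{I,i}=(Q_k-Q_i)_{k\in I\setminus\{i\}}$, viewed as a map on the unit sphere. Call $P=(P_1,\dots,P_N)$ *generic* if the following hold.

- **(G1)** $P_i-P_j$ is invertible whenever $i\ne j$.
- **(G2)** For every $I$ and distinct $i,j\in I$, zero is a regular value of $F_{I,i}$, of $(F_{I,i},\alpha_{ij})$, and of $(F_{I,i},\alpha_{ij}-\alpha_{ji})$.

**Lemma B.2.** *Almost every $P$ is generic.*

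*Proof.* Condition (G1) holds on an open set of full measure, and we work in this set. For a unit vector $\theta$, write $P_k\theta=Q_k\theta+q_k$ with $q_k\perp\theta$. By varying $P$, we can vary all the $Q_k$ and $q_k$ independently.

The map $F_{I,i}$ depends only on the $Q_k$ and is a submersion in them. The gradients of $\alpha_{ij}$ and of $\alpha_{ij}-\alpha_{ji}$ in $(q_i,q_j)$ are $(2q_i-q_j,-q_i)$ and $(2q_i,-2q_j)$. Each vanishes only if $q_i=q_j=0$, which (G1) excludes when $Q_i=Q_j$.

All three maps are therefore submersions in $(P,\theta)$ along their zero sets. By the parametric transversality theorem [9, Section 2.3], zero is then a regular value in $\theta$ for almost every $P$. ∎

**Lemma B.3.** *If $P$ is generic and some tie is not a crossing, then there is a regular watershed with $\alpha_{ij}\ne\alpha_{ji}$.*

*Proof.* *Step 1: a watershed exists.* Let $(\theta,i,j)$ be a unit tie that is not a crossing. By (4) and (G1), we may label it so that $\alpha_{ij}\ge0$ and $\alpha_{ji}>0$. Apply (G2) with $I=\mathcal I(\theta)$, using $F_{I,i}$ if $\alpha_{ij}>0$ and $(F_{I,i},\alpha_{ij})$ otherwise. This gives a nearby unit vector at which $\mathcal I=\{i,j\}$ and $\alpha_{ij},\alpha_{ji}>0$.

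The unit watersheds for this pair thus form a nonempty open subset $\mathcal W$ of a manifold of dimension $d-2$. By (G2), $\alpha_{ij}\ne\alpha_{ji}$ almost everywhere on $\mathcal W$. When $d=2$, "almost everywhere" refers to counting measure. It remains to show that almost every point of $\mathcal W$ is regular.

*Step 2: constructing descent paths.* Let $\mathcal B$ be the cone of points $z\ne0$ at which $|\mathcal I(z)|\ge3$, or $\alpha_{kl}(z)=0$ for some distinct active $k,l$. By (G2), $\mathcal B$ lies in finitely many manifolds of dimension $d-2$, and it is empty if $d=2$.

Starting in cell $k$, follow $\dot y=-P_ky$. Suppose the first tie met is outside $\mathcal B$, with active set $\{k,l\}$. The gap $Q_l-Q_k$ has just reached zero from above, so $\alpha_{kl}<0$. Then $\alpha_{lk}>0$ by (4), and we continue in cell $l$.

If the switching times accumulate at a finite time, the path converges to a nonzero tie. This tie is not a watershed, since no crossings lie near a watershed. Nor is it a crossing with two active indices, since near such a point the path switches at most once. It therefore belongs to $\mathcal B$. Thus the construction yields a descent path unless it reaches $\mathcal B$ in finite time.

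*Step 3: few paths reach $\mathcal B$.* The function $Q-\Lambda\|\cdot\|^2$ is concave, being a minimum of concave functions. Hence, for $z$ in cell $k$ and $z'$ in cell $l$,
$$(P_kz-P_lz')\cdot(z-z')\le\Lambda\|z-z'\|^2 .$$
Suppose paths $y,y'$ reach $x,x'\in\mathcal B$ at times $s,s'$, with $s,s',\|x\|,\|x'\|\le M$. Running both backwards and applying Grönwall's inequality gives
$$\|y_0-y_0'\|\le C_M\big(\|x-x'\|+|s-s'|\big).$$
Let $\mathcal Z$ be the set of points in cells whose path reaches $\mathcal B$. By this estimate, $\mathcal Z$ is a countable union of Lipschitz images of subsets of $\mathcal B\times\mathbb R$. It has Hausdorff dimension at most $d-1$, so it is Lebesgue-null.

Since $\alpha_{ij}>0$, the map $(\theta,\rho,s)\mapsto\rho e^{-sP_i}\theta$ on $\mathcal W\times\mathbb R^2$ is a local diffeomorphism at each point $(\theta_0,1,0)$. If the construction from $\theta$ into cell $i$ fails, then $\rho e^{-sP_i}\theta\in\mathcal Z$ for all $\rho>0$ and all small $s>0$. By Fubini's theorem, such $\theta$ form a null subset of $\mathcal W$. The same argument applies to cell $j$. ∎

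*Proof of Theorem 4.3.* The two cases are mutually exclusive. If every tie is a crossing, Theorem 4.1 gives (a). If some regular watershed has $J\ne0$, Proposition 3.2 and Theorem 4.2 give (b).

Let $\mathcal E$ be the set of remaining parameters with $P$ generic. By Lemma B.2, it suffices to show that $\mathcal E$ is null. This set is Lebesgue measurable. Indeed, among watersheds, the continuation of both descent paths beyond a given time is an open condition in $(P,\theta)$, and the truncated values are continuous. So the parameters admitting a regular watershed with $J\ne0$ form the projection of a Borel set.

Take a parameter in $\mathcal E$, and let $\theta$ be given by Lemma B.3. Let $\lambda_0$ be the smallest eigenvalue among the $P_k$. We shift all the precision matrices together:
$$P_k(\gamma)=P_k+\gamma I_d,\qquad\gamma>-\lambda_0 .$$
This changes neither the active sets nor the values of $\alpha_{kl}$ at ties. It turns each descent path $y_s$ into $e^{-\gamma s}y_s$. Hence $\theta$ is a regular watershed for every $\gamma$. Let $J_\gamma$ be its jump, and choose $s_0>0$ such that neither path switches before time $s_0$.

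*Free parameters.* The jump $J_\gamma$ is linear in $\dot P$. As a Laplace transform, it is analytic in $\gamma>-\lambda_0$. For the choice $\dot P_i=I_d$ and $\dot P_k=0$ for $k\neq i$,
$$J_\gamma=-\frac12\int_0^{s_0}e^{-2\gamma s}\|e^{-sP_i}\theta\|^2ds+O(e^{-2\gamma s_0})\sim-\frac1{4\gamma}\qquad(\gamma\to\infty).$$
So for all $\gamma$ outside a discrete set, $J_\gamma$ is a nonzero linear functional of $\dot P$ and vanishes only on a hyperplane.

Over every line parallel to $(I_d,\dots,I_d)$, the section of $\mathcal E$ is therefore null in the variables $(\gamma,\dot P)$. Fubini's theorem shows that $\mathcal E$ is null.

*Anisotropic rectified flow.* The map $H\mapsto((1-t)I_d+tH)^{-2}$ is a diffeomorphism onto an open set of positive definite matrices. We may therefore use $P$ as the parameter, and define $\dot P$ on the whole positive definite cone by (2).

Now $\dot P_k$ depends on $\gamma$. The jump is still analytic, because $(P_k+\gamma I_d)^{3/2}$ is holomorphic for $\operatorname{Re}\gamma>-\lambda_0$. As $\gamma\to\infty$, times after $s_0$ contribute $O(\gamma^{3/2}e^{-2\gamma s_0})$. The integral in (7) thus gives
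$$J_\gamma=\frac1{2t}\,\theta^\top\big[(P_j+\gamma I_d)^{1/2}-(P_i+\gamma I_d)^{1/2}\big]\theta+O(\gamma^{3/2}e^{-2\gamma s_0}).$$
Expand
$$(P_k+\gamma I_d)^{1/2}=\gamma^{1/2}I_d+\tfrac12\gamma^{-1/2}P_k-\tfrac18\gamma^{-3/2}P_k^2+O(\gamma^{-5/2}).$$
Using $Q_i(\theta)=Q_j(\theta)$ and (4), we obtain
$$J_\gamma=\frac{\alpha_{ij}(\theta)-\alpha_{ji}(\theta)}{16\,t\,\gamma^{3/2}}+O(\gamma^{-5/2}).$$
The leading coefficient is nonzero by Lemma B.3, so the zeros of $J_\gamma$ are discrete. Every line parallel to $(I_d,\dots,I_d)$ thus meets $\mathcal E$ in an at most countable set, and Fubini's theorem applies again. ∎

### B.5 Proof of Proposition 4.4

Suppose every tie is a crossing. Let $\theta$ maximize $Q$ on the sphere, and let $i\in\mathcal I(\theta)$ minimize $\|P_i\theta\|$. By (4), $\alpha_{ij}(\theta)<0$ for every other active $j$. Hence $z_s=e^{sP_i}\theta$ lies in cell $i$ for small $s>0$.

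The derivative of $Q_i(z_s)/\|z_s\|^2$ at $s=0$ is $2(\|P_i\theta\|^2-Q_i(\theta)^2)$. By maximality it is nonpositive, so $\theta$ is an eigenvector of $P_i$. Then $\alpha_{ij}(\theta)=Q_i(Q_i-Q_j)=0$ for every active $j$, which forces $\mathcal I(\theta)=\{i\}$.

Thus $\theta$ is a local maximizer of the Rayleigh quotient of $P_i$, and hence a global one. This gives $\max Q=\max Q_i$ on the sphere, contradicting the hypothesis. ∎

### B.6 Proof of Corollary 4.5

The hypothesis says that $\mathcal B=\emptyset$, which holds for generic $P$. At a unit tie, $(P_i-P_j)\theta$ is nonzero and orthogonal to $\theta$. The unit ties are therefore isolated, and by compactness they are finite in number. By Step 2 of Lemma B.3, every watershed is regular, and every other unit vector has exactly one descent path.

If $\theta$ is not a watershed, then every limit curve in Step 1 of Lemma B.1 is that descent path. By (14), $R_\nu^{-2}\phi(z_\nu)$ converges to its value whenever $z_\nu/R_\nu\to\theta$. Every limit $U$ in the proof of (5) is then constant, so $v_t^\circ(z)=o(r^3)$ as $r\to\infty$ with $z/r\to\theta$. Set $\Gamma(\theta)=0$ for these directions.

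Fix $\varepsilon\in(0,\lambda)$. By the preceding paragraph and (5), every unit vector $\theta$ has a conic neighborhood in which, for large $r$,
$$\|v_t^\circ\|\le(\Gamma(\theta)+\varepsilon)r^3,\qquad\hat p_t\le e^{-(Q(\theta)-\varepsilon)r^2/2}.$$
Finitely many of these neighborhoods cover the circle, so
$$\limsup_{u\to\infty}u^{-1/3}\log\mathbb P(K_t\ge u)\le-\inf_{\|\theta\|=1}\frac{Q(\theta)-\varepsilon}{2(\Gamma(\theta)+\varepsilon)^{2/3}}.$$
Let $\varepsilon\to0$ and combine with (6). ∎

### B.7 Proof of Proposition 4.6

Let $X$ and $K$ refer to the original path. By linearity of (1), the least-energy velocity of $\hat p_{\tau(t)}$ is $\tau'(t)v^\circ_{\tau(t)}$. Its trajectories are $X_{\tau(t)}$, and its integrated energy is
$$E_T=\int_0^T\tau'(t)^2K_{\tau(t)}\,dt.$$

Partition $[T/3,2T/3)$ into consecutive intervals $[t_k,t_{k+1})$ of length $a/k^2$, $k\ge1$, where $a=2T/\pi^2$. On the $k$th interval, set
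$$\tau(t)=t_*+\frac{1-\cos(\omega_k(t-t_k))}{k\,\omega_k}.$$
Here $\omega_k$ is a positive integer multiple of $2\pi k^2/a$, large enough that $\tau<T$.

At the endpoints of each interval, $\tau=t_*$ and $\tau'=0$. Inside the $k$th interval, $|\tau'|\le1/k$. Hence $\tau$ is $C^1$ on $[T/3,2T/3]$. Extend it to a $C^1$ self-map of $[0,T]$ that fixes the endpoints.

Almost surely, $s\mapsto K_s$ is continuous. For fixed $k$, as $\omega_k\to\infty$, we therefore have
$$\int_{t_k}^{t_{k+1}}\tau'(t)^2K_{\tau(t)}\,dt\to\frac{a}{2k^4}K_{t_*}\qquad\text{almost surely}.$$
By Fatou's lemma, we can choose each $\omega_k$ so large that
$$\mathbb P\Big(E_T\ge\frac{a\,2^k}{4k^4}\Big)\ge\frac12\,\mathbb P(K_{t_*}\ge2^k)\ge\exp(-C2^{k/3}).$$
Given a large $u$, take the least $k$ with $a2^k/(4k^4)\ge u$. Then $2^k\le Cu(\log u)^4$, and the claim follows. ∎
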